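# *Magic: the Gathering* is $\Sigma^1_2$-Hard for Pure Strategies and as Hard as Infinite Three-Priority Parity Games for Mixed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biderman (2020) showed that optimal play in *Magic: the Gathering* is at least as hard as arithmetic and asked whether that bound is tight. We study the question with chance and hidden cards restored: given a position, can a player guarantee to win with probability at least $p$? For mixed strategies this is as hard as solving parity games with priorities $0,1,2$ on infinite computable graphs. For pure strategies it is $\Sigma^1_2$-hard. Both bounds hold for $p=1/2$, with 60-card Legacy decks and one lasting secret bit. We also prove matching upper bounds for general games. The pure bound needs arithmetically definable rules, and the mixed bound also needs each public history to leave only finitely many possibilities for the players' private information. If all of *Magic* has these properties, as our positions do, then both complexities are exact and randomization makes the problem strictly easier.

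## 1 Introduction

### 1.1 Background

In *Magic: the Gathering*, decks are shuffled, cards are concealed, and some choices are made simultaneously. The known undecidability results switch these features off. Churchill, Biderman and Herrick [8] proved that the outcome of a position with only forced moves is undecidable. Biderman [3] proved that deciding whether a winning strategy exists is at least as hard as $\emptyset^{(\omega)}$. She conjectured that this is exact, and suggested that a way to go higher would be to find second-order quantification inside the game.

In a game of chance, the question of who has a winning strategy takes the following form.

**The odds problem.** Given a position and a rational $p$, does Alice have a strategy that wins with probability at least $p$ against every strategy of Bob?

Such a strategy *guarantees* $p$. There is no time limit, and draws and infinite plays do not count as wins. In the *mixed* problem Alice may randomize her decisions. In the *pure* problem she may not.

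Let $\mathsf{Par}$ be the class of sets that many-one reduce to Even's winning region in a computable parity game with priorities $0,1,2$. This is a class at the third level of the arithmetic $\mu$-calculus [6, 13]. It contains $\Pi^1_1$, $\Sigma^1_1$ and every set defined by a monotone $\Sigma^1_1$ induction, and it lies inside $\Delta^1_2$.

Our lower bounds are unconditional. Upper bounds for *Magic* require assumptions about every printed card, and we use two: *arithmetic rules* and *finite secrets*. Both are defined in Section 2.

**Theorem 1.** *The mixed odds problem for Magic is $\mathsf{Par}$-hard, even for $p=1/2$. If Magic has arithmetic rules and finite secrets, it is $\mathsf{Par}$-complete.*

**Theorem 2.** *The pure odds problem for Magic is $\Sigma^1_2$-hard, even for $p=1/2$. If Magic has arithmetic rules, it is $\Sigma^1_2$-complete.*

The upper bound in Theorem 1 comes from a general result.

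**Theorem 3.** *For every family of two-player games with perfect recall, arithmetic rules and finite secrets, the mixed odds problem is in $\mathsf{Par}$.*

### 1.2 Previous Work

The closest work is [3, 8]. Yin and Churchill [17] built a programmable machine in *Magic* that accepts input from the players and so hosts games of perfect information. Nicolosi, Pisciotta and Bresolin [14] showed that deciding whether a given computable *Yu-Gi-Oh!* strategy wins is $\Pi^1_1$-complete, assuming computable rules, and expected the same for *Magic*. Bolan and Tsevas [4] proved that winning infinite chess with finitely many pieces is $\Pi^1_1$-complete. This is the ceiling for computable games of perfect information without chance in which a win occurs in finite time.

Our card construction takes its set-up engine, its text editing and its forced casting from [8]. Reading a number through life gain comes from [3]. The counters follow the Waterfall Model of ais523 [2], and running that model with Hungry Lynx is an idea from the online *Magic* combo community.

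Our upper bound uses the realization weights of Koller and Megiddo [11], whose work on finite games also contrasts pure and randomized play. It attaches value vectors to public histories as in [7], and describes them by a greatest fixed point in the spirit of [1]. Transfinite pruning was used for countable stochastic games of perfect information in [10]. Our use of relative interiors resembles facial reduction in convex programming [5].

### 1.3 Our Contribution

We know of no published result that places the existence of a good strategy in a real game above $\Pi^1_1$. Our bounds also make *Magic* a hardest game in two precise senses. The mixed odds problem of every game covered by Theorem 3 reduces to that of *Magic*. Both odds problems of every game with arithmetic rules, whatever its hidden information, reduce to the pure odds problem of *Magic*.

The second-order quantifier that Biderman asked about comes from one face-down card. We arrange that Bob profits from that card whenever his moves can influence a certain expected score. Alice must therefore behave as though she had chosen an infinite object in advance. A pure strategy can be held to one such object for the whole game. A mixed strategy can be held to one for a single round, and Theorem 3 shows that no construction with finite secrets achieves greater complexity.

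### 1.4 Overview

Section 2 gives the definitions. Section 3 builds a referee out of cards. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 gives the decks, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Games with Secrets

A *position* consists of finitely many game states with the same public part, a rational probability for each, and a record of what each player has seen. Numbers are written in binary, as in [3, 8].

**Definition.** A *game* has a countable tree of *public histories*, in which some leaves are marked as wins for Alice. Each node $h$ has nonempty countable sets $I_h$ and $J_h$ of *private histories* for Alice and Bob. Sets at different nodes are disjoint. There are rational weights $w(i,j)\ge0$ for $i\in I_h$ and $j\in J_h$, which sum to $1$ at the root.

If $h$ is not a leaf, each $i\in I_h$ and $j\in J_h$ has a nonempty set of actions, coded by natural numbers. Each private history $i'$ at a child of $h$ *extends* exactly one pair $(i,a)$, where $a$ is an action at $i$. Likewise each $j'$ extends one pair $(j,b)$. For all $i,a,j,b$ we require
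$$\sum w(i',j')=w(i,j),$$
where the sum is over all children $h'$ and all $(i',j')\in I_{h'}\times J_{h'}$ extending $(i,a)$ and $(j,b)$.

The first pair $(i,j)$ is drawn according to the root weights. At $(i,j)$ the players choose $a$ and $b$ simultaneously, and play moves to $(i',j')$ with probability $w(i',j')/w(i,j)$. A player with nothing to decide has a single action. A *pure* strategy assigns an action to each private history, and a *mixed* strategy assigns a distribution on actions. The model has perfect recall, so by Kuhn's theorem this is equivalent to choosing a pure strategy at random.

A family of games has *arithmetic rules* if its index set and all of these data are arithmetically definable, uniformly in the index. It has *finite secrets* if every $I_h$ and $J_h$ is finite.

We expect *Magic*, indexed by positions, to have both properties. The first only asks for definability where [3, 8] conjecture computability. The second permits secret choices of unbounded numbers that are revealed at once, and we know of no tournament card that keeps such a number secret for longer. We have not checked either property for the whole card pool.

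### 2.2 Parity Games

In a computable parity game, players Even and Odd move a token along the edges of a computable graph. Each vertex has a computable owner and priority. A player who cannot move loses. Even wins an infinite play if the largest priority seen infinitely often is even. These games are determined, and "this player has a winning strategy" is $\Sigma^1_2$ for either player. Hence $\mathsf{Par}\subseteq\Delta^1_2$.

Write $\mu$ and $\nu$ for least and greatest fixed points. Let $\Phi(X,Y)$ be an operator on subsets of $\mathbb N$ that is monotone in both arguments, with "$n\in\Phi(X,Y)$" a $\Sigma^1_1$ relation. Put
$$W=\nu X.\,\mu Y.\,\Phi(X,Y).\tag{1}$$

By Kleene's normal form there are uniformly computable trees $T_n\subseteq\mathbb N^{<\omega}$ whose infinite branches code sets $X',Y'$ together with a witness that $n\in\Phi(X',Y')$. Each tree contains the empty sequence $\varnothing$. Let $X_s$ and $Y_s$ be the finite parts of $X'$ and $Y'$ listed by a node $s$. By monotonicity, $n\in\Phi(X,Y)$ exactly when some infinite branch of $T_n$ has $X_s\subseteq X$ and $Y_s\subseteq Y$ at all of its nodes.

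**Lemma 4.** *There are ordinal ranks on $W$ and on its complement with the following properties.*

*(a) If $n\in W$, then $T_n$ has an infinite branch $f_n$ along which $X_s\subseteq W$ and $Y_s$ consists of members of $W$ of smaller rank than $n$.*

*(b) If $n\notin W$, call $s\in T_n$* bad *if $X_s$ contains a nonmember of $W$ of smaller rank than $n$, or $Y_s$ contains a nonmember of rank at most that of $n$. Every infinite branch of $T_n$ has a bad node, and extensions of bad nodes are bad.*

*Proof.* For (a), rank $n$ by the stage at which it enters $W=\mu Y.\Phi(W,Y)$.

For (b), let $X^0=\mathbb N$ and $X^{\alpha+1}=\mu Y.\Phi(X^\alpha,Y)$, taking intersections at limits. Give $n$ rank $\alpha$ if $n\in X^\alpha\setminus X^{\alpha+1}$. Then $n\notin\Phi(X^\alpha,X^{\alpha+1})$, so every infinite branch has a node with $X_s\not\subseteq X^\alpha$ or $Y_s\not\subseteq X^{\alpha+1}$. The sets $X_s$ and $Y_s$ only grow along a branch. ∎

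**Lemma 5.** *A set is in $\mathsf{Par}$ if and only if it many-one reduces to a set of the form (1).*

*Proof.* By the fixed-point formula for parity games [9], Even's winning region is $\nu X.\mu Y.\nu Z.F(X,Y,Z)$. Here $F$ collects the vertices of priority $2$, $1$ and $0$ from which Even can force the next vertex into $X$, $Y$ and $Z$ respectively. The statement $n\in\nu Z.F$ says that some $Z$ satisfies $n\in Z\subseteq F(X,Y,Z)$. This is $\Sigma^1_1$ and monotone in $X,Y$.

Conversely, given (1), let Even climb $T_n$ one node at a time with priority $0$. At any node $s$, Odd may restart her at the root of $T_m$. He may do so with priority $1$ if $m\in Y_s$, and with priority $2$ if $m\in X_s$. If $n\in W$, Even wins by following the branches in Lemma 4(a). Otherwise Odd restarts her at the first bad node each time, using the nonmember that makes it bad. Then Even either gets stuck or is restarted infinitely often, and only finitely many restarts have priority $2$. ∎

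## 3 A Referee in *Magic: the Gathering*

**Definition.** A *script* is a total computable function that reads the public record of play and issues one of these commands:

- *numbers*: both players simultaneously name a natural number;
- *coin*: a fair coin is flipped in public;
- *score 0* or *score 1*: play ends.

In the *card game* of a script, a uniformly random bit $c$ is first shown to Bob alone. The script is then played, and Alice wins if it ends with score $c$.

**Proposition 6.** *From a program for a script one can compute a Magic position in which Alice can guarantee $p$ if and only if she can guarantee $p$ in the card game. This holds for mixed strategies and for pure strategies.*

*Proof.* We write a register program, run it with creatures, and then connect it to the players. Card texts are quoted in relevant part.

**The program.** An ordinary instruction is an increment or a *test*. A test branches on whether a register is zero, and decrements it if it is not. Korec [12] gives a machine $U$ with 8 registers and 22 such instructions that computes any partial computable function from a suitable code and the argument.

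We add five special instructions: *numbers*, *coin*, *reveal*, *Alice wins* and *Bob wins*. The first three write to two input registers $R_A$ and $R_B$. Three more registers hold a code for $U$, a log $L$ that starts at zero, and scratch space. The program repeats this loop.

| Task | Instructions | Tests among them |
|---|---|---|
| Copy the code and $L$ into $U$ | 10 | 4 |
| Run $U$ | 22 | at most 22 |
| Clear the registers of $U$ other than its output | 7 | 7 |
| Count down the output, which lies in $\{0,\dots,4\}$ | 4 | 4 |
| Perform the special instruction so selected | 5 | 0 |
| For each input register $R$, set $L:=2^R(2L+1)$ and empty $R$ | 24 | 10 |

The log determines all past inputs. We choose the code so that $U$ follows the script. When the script gives a score, $U$ issues *reveal*, compares the revealed bit with the score, and names the winner.

**Clocks.** A *clock* is a green creature token, and its *reading* is its toughness. Each register has a clock. Each instruction $q$ has a *control clock*, also called $q$, and each test has two more, $q^+$ and $q^0$. This makes at most $13+72+2\cdot47=179$ clocks. *Magic* has more than 250 creature types, so each clock can have its own. We avoid Wall and all types printed on the cards we use.

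Alice controls **Midnight Banshee** ("At the beginning of your upkeep, put a −1/−1 counter on each nonblack creature"). We call this event a *tick*. A clock that reaches zero dies, and we say that it *fires*. All supporting creatures are made black, so ticks do not affect them. Each player has three copies of **Glorious Anthem** ("Creatures you control get +1/+1").

We edit creature types in card text with **Artificial Evolution** and colour words with **Glamerdye**. The controller of clock $j$ has a **Rotlung Reanimator** edited to read "Whenever Rotlung Reanimator or another $j$ dies, create a 2/2 green $j$ creature token." A clock that fires therefore returns with reading $5$.

**Hungry Lynx** says "Whenever a Rat dies, put a +1/+1 counter on each Cat you control." To make the firing of $i$ add $k\ge0$ to a different clock $j$, we give the controller of $j$ exactly $k$ Lynxes with Rat changed to $i$ and Cat to $j$. The order of these triggers does not affect the result.

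**Executing instructions.** The *standard readings* before instruction $q$ are $4$ for clock $q$, $5$ for every other control clock, and $4n+5$ for a register holding $n$. Four ticks later $q$ fires alone. At that moment the other control clocks read $1$ and the registers read $4n+1$.

If $q$ is not a test, its successor is a different instruction. Its firing adds $3$ to that successor and $4$ to all other clocks, except that a register being incremented gets $8$. The readings are standard again.

Now let $q$ test a register $R$ holding $n$. Its firing adds $1$ to $q^+$, $2$ to $q^0$, nothing to $R$, and $4$ to all other clocks. The firing of $R$ adds $2$ to the $+$ clock of every test on $R$. The readings develop as follows.

| Moment | $q^+$ | $q^0$ | $R$ | Other control clocks | Other register holding $k$ |
|---|---|---|---|---|---|
| After $q$ fires | 2 | 3 | $4n+1$ | 5 | $4k+5$ |
| $n>0$: two ticks later | 0 | 1 | $4(n-1)+3$ | 3 | $4k+3$ |
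| $n=0$: one tick later, after $R$ fires | 3 | 2 | 5 | 4 or 6 | $4k+4$ |
| $n=0$: two more ticks later | 1 | 0 | 3 | 2 or 4 | $4k+2$ |

The larger alternatives belong to the $+$ clocks of other tests on $R$. Thus $q^+$ fires if $n>0$, and $q^0$ fires if $n=0$. In each case, every other clock falls short of its next standard reading by a nonnegative constant that does not depend on the register contents. We let the firing add those constants.

**Casting spells on demand.** Both hands start empty and neither player has a source of mana. Each player has **Dragon Appeasement** ("Skip your draw step"). Each is enchanted by **Wheel of Sun and Moon**, which sends cards, but not tokens, to the bottom of the library in place of the graveyard.

Bob controls **Wild Evocation**. In each upkeep it makes the active player reveal a random card from their hand and, if it is not a land, cast it for free. In Alice's upkeep this resolves before the tick, because Bob is the nonactive player.

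**Kindred Discovery** says "Whenever a creature you control of the chosen type enters or attacks, draw a card." With $k$ copies naming its type, a clock makes its controller draw $k$ cards when it fires and returns. Alice controls the clocks *numbers* and *Bob wins*, which draw one and two cards. Bob controls all other clocks. Of his, *coin* draws two cards and *Alice wins* draws four.

Each player controls **Treebeard, Gracious Host** ("Whenever you gain life, put that many +1/+1 counters on target Halfling or Treefolk"). Halfling is changed to the type of $R_A$ on Alice's copy and of $R_B$ on Bob's. Every supporting creature is additionally a Vampire, and **Steely Resolve** gives Vampires shroud. The intended clock is therefore the only legal target. Each 4 life that a player gains adds one to that player's input register.

**Numbers.** Alice's library is the single card **Goblin Game**. Each player hides at least one item, the items are revealed simultaneously, and each player loses that much life. Whoever revealed the fewest then loses half their life, rounded up. We treat hiding items as secretly choosing a positive integer.

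Both players have **Phyrexian Unlife** ("You don't lose the game for having 0 or less life"). Both have four copies of **Exquisite Blood** ("Whenever an opponent loses life, you gain that much life"). Each input register thus receives the opponent's total loss, and the log determines both life totals.

Let $\ell$ be the larger of zero and a player's life total before the spell. A player who hides $k\le\ell$ items loses at most $\ell$ in total. A player who hides $k>\ell$ loses exactly $k$, since half of a negative total counts as zero [16, rule 107.1b]. The program reads the player's number as
$$\max(0,\text{loss}-\ell-1)=\max(0,k-\ell-1).$$
This is independent of the opponent's simultaneous choice and can be any natural number.

**Coins.** Bob's library consists of **Sacred Nectar** ("You gain 4 life") and **One with Nothing** ("Discard your hand"). Once he has drawn both, Wild Evocation picks one at random. If it picks the Nectar, $R_B$ gains one, and he casts the other card in his next upkeep. Otherwise the Nectar is discarded and $R_B$ stays at zero. For both *coin* and *numbers*, all cards are back in the libraries before the next instruction fires.

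**The secret and the result.** Bob controls two token copies of **Summoner's Egg**. Each exiled a card from his hand face down when it entered. Each says "When Summoner's Egg dies, turn the exiled card face up. If it's a creature card, put it onto the battlefield under your control." The two cards are a Plains and **Lone Missionary** ("When Lone Missionary enters, you gain 4 life"). Their order is uniformly random and known only to Bob. Let $c=1$ if the Missionary is under the first Egg.

The second Egg is black and never dies. The first is colourless. Lynxes naming its type, Construct, maintain it like an idle control clock, except that *reveal* adds nothing to it. It then dies at the next tick, and $R_B$ receives $c$.

Alice's library never has more than one card. Bob's never has more than three, counting the Missionary. Each winning instruction therefore makes the other player draw from an empty library and lose.

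**No other useful choices.** Each player controls **Blazing Archon** ("Creatures can't attack you") and **Leyline of Sanctity** ("You have hexproof"). The Leylines leave the Lynx's end-step ability, which targets an opponent, without a target. The Lynx also grants protection from a clock type, which does not affect the Banshee's counters, the Lynx's counters or Treebeard. No damage is dealt and nothing is sacrificed. Every computation between commands terminates and the log keeps growing, so the rules on repeating loops never apply.

The remaining choices are the order of triggers, the choice among item counts that decode to zero, and conceding. The first two are public and do not change the decoded record.

Alice can carry a card-game strategy into *Magic* by ignoring these extras and making her own in a fixed way. Conversely, given her *Magic* strategy, fix Bob's extra choices and let her simulate her own privately, playing on arbitrarily where she would have conceded. Neither translation lowers her guarantee, and both preserve purity. ∎

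The proof describes all possible play from these positions. In particular they have arithmetic rules and finite secrets.

## 4 Two-Player *Magic* with a Face-Down Card

Consider a script played on its own, with no secret bit. Call a strategy of Alice *balanced* if play ends almost surely against every strategy of Bob, and the expected score is the same against all of them.

**Lemma 7.** *A strategy guarantees $1/2$ in the card game if and only if it is balanced. No strategy guarantees more.*

*Proof.* Bob's strategy in the card game is a pair $(\tau_0,\tau_1)$ of strategies for the script, one for each value of $c$. Alice wins with probability
$$\tfrac12\Pr\nolimits_{\tau_1}(\text{score }1)+\tfrac12\Pr\nolimits_{\tau_0}(\text{score }0).$$
When $\tau_0=\tau_1$, this is half the probability that play ends. So she cannot guarantee more than $1/2$, and to guarantee $1/2$ she must always end play almost surely. In that case her winning probability is
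$$\tfrac12+\tfrac12\big(\mathbb E_{\tau_1}[\text{score}]-\mathbb E_{\tau_0}[\text{score}]\big).$$
Bob may swap $\tau_0$ and $\tau_1$, so this is always at least $1/2$ exactly when the difference always vanishes. ∎

### 4.1 Mixed Strategies

**Theorem 1 (lower bound).** *The mixed odds problem for Magic is $\mathsf{Par}$-hard for $p=1/2$.*

*Proof.* Fix $W$ as in (1). Given $n_0$, we write a script that has a balanced strategy exactly when $n_0\in W$. Lemmas 5 and 7 and Proposition 6 then give the theorem.

Play proceeds in rounds $t=1,2,\dots$, each with a *claim* $n$ and a *bet* $d_t\in[-1,1]$. The first claim is $n_0$. Alice names a node $a\in T_n$, and Bob simultaneously chooses one of three moves. Invalid codes are read as $\varnothing$ for Alice and *stop* for Bob. Brackets denote indicators.

1. *Stop.* Then $d_t=0$ and the rounds end.
2. *Test a node $s\in T_n$.* Then $d_t=[a\text{ is a child of }s]-\frac12[a=s]$ and the rounds end.
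3. *Challenge* with a length $\ell\ge1$ and a finite set $F$ of nodes of $T_n$ of length $\ell$.
   - If $a\ne\varnothing$, then $d_t=-[a\in F]$ and the next round has the same claim.
   - If $a=\varnothing$, Alice must answer with a node $s\in T_n$ of length $\ell$. If she does not, the script issues *numbers* forever. Otherwise $d_t=2^{-\ell}[s\in F]$. Bob now stops, takes the next claim from $Y_s$, or takes it from $X_s$. In the last case a coin is flipped, and heads ends the rounds.

When the rounds end, the script scores $1$ with probability
$$\tfrac12+\sum_t2^{-t-1}d_t$$
and scores $0$ otherwise. This is a dyadic rational in $[0,1]$, so finitely many flips suffice.

*Suppose $n_0\in W$.* On claim $n$, Alice names the initial segment $f_n|k$ with probability $2^{-k-1}$ for each $k\ge0$. She answers a challenge with $f_n|\ell$. By Lemma 4(a), every claim lies in $W$.

Every bet has conditional mean zero. For a test at a node $s$ on $f_n$, the mean is $2^{-|s|-2}-\frac12\,2^{-|s|-1}$. For a challenge with $f_n|\ell\in F$, it is $\frac12\,2^{-\ell}-2^{-\ell-1}$. All other bets vanish.

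Almost surely, an infinite play has infinitely many rounds with $a=\varnothing$, and so infinitely many choices of a next claim. Claims taken from $Y_s$ lower the rank, so infinitely many are taken from $X_s$. Each of these ends the rounds with probability $1/2$. Hence play ends almost surely. By bounded convergence the expected score is $1/2$, so the strategy is balanced.

*Suppose Alice has a balanced strategy.* Consider a record $h$ at the start of round $t$ that has positive probability against some strategy of Bob. Let Bob make his moves from $h$ while play agrees with $h$, and stop at his first opportunity if it departs. At $h$ he can stop at once, or he can make one test or challenge and then stop. The two expected scores differ by
$$\Pr(h)\,2^{-t-1}\,\mathbb E[d_t\mid h].$$
So every available bet has conditional mean zero at $h$.

Let $\pi$ be the distribution of $a$ at $h$. The tests show that the children of each node $s$ have total mass $\pi(s)/2$. Level $k$ of $T_n$ therefore has mass $2^{-k}\pi(\varnothing)$, which forces $\pi(\varnothing)=1/2$. It follows that
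$$\lambda(s)=2^{|s|+1}\pi(s)$$
defines a probability measure on the infinite branches of $T_n$. For a challenge, mean zero says that $2^{-\ell-1}\Pr(s\in F\mid h,\,a=\varnothing)=\pi(F)$. Equivalently,
$$\Pr(s\in F\mid h,\,a=\varnothing)=\lambda(F).\tag{2}$$
Thus Alice cannot avoid $F$, although she sees it before she answers.

Assume for a contradiction that $n_0\notin W$. Bob keeps the claim outside $W$ as follows. By Lemma 4(b), the $\lambda$-mass of the bad nodes of length $\ell$ tends to $1$. In round $t$ he challenges with a finite set $F$ of bad nodes such that $\lambda(F)\ge1-2^{-t-1}$. If Alice answers outside $F$, he stops. If she answers inside $F$, he takes a claim that witnesses the badness of her answer.

Run this play with every coin in the rounds fixed to tails. By (2), Bob ever stops with probability at most $\sum_{t\ge1}2^{-t-1}=1/2$. The rank of the claim never rises, and it falls whenever a coin is flipped. So the number $N$ of flips is finite on every run. With fair coins, the probability of infinite play is therefore at least
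$$\mathbb E\big[\,2^{-N}\,[\text{Bob never stops}]\,\big]>0,$$
where the expectation is over the all-tails process. This contradicts balance. ∎

### 4.2 Pure Strategies

**Theorem 2 (lower bound).** *The pure odds problem for Magic is $\Sigma^1_2$-hard for $p=1/2$.*

*Proof.* Membership in a $\Sigma^1_2$ set can be written uniformly as
$$\exists x\in2^\omega\ \forall y\in\mathbb N^\omega\ \exists k\quad(x|k,y|k)\notin T,\tag{3}$$
where $T$ is a computable tree of pairs.

In round $k=0,1,\dots$ of our script, Alice names a bit $x_k$ while Bob either stops or names $y_k$. The rounds end when he stops or the pair of sequences leaves $T$. The script then flips a coin until it shows heads. If the number of tails is odd, the score is $0$. If it is $2i$, the score is $x_i$, and Alice is asked for $x_i$ at this point if she has not already named it.

Suppose Alice always answers from one sequence $x$ that witnesses (3). Then the rounds end, and whatever Bob does the expected score is
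$$g(x)=\sum_i2^{-2i-1}x_i.$$
This pure strategy is balanced.

Conversely, fix a balanced pure strategy. Let $b$ be a strategy of Bob that names a fixed finite list of numbers, then stops, and names zero afterwards. It determines a sequence $x^b$. This consists of the bits Alice names during the rounds and, for each later $i$, the bit she would name after $2i$ tails and a head. The expected score against $b$ is $g(x^b)$.

The function $g$ is injective, because each coefficient exceeds the sum of the later ones. By balance, all the $x^b$ equal one sequence $x$. Bob can stop in any round, so Alice's bits follow $x$ whatever he plays. If some $y$ kept $(x,y)$ inside $T$ forever, Bob could play it and the rounds would never end. So $x$ witnesses (3). Lemma 7 and Proposition 6 finish the proof. ∎

**Corollary 8.** *For every $\Delta^1_2$ set $D\subseteq\mathbb N$ there is a Magic position in which some pure strategy guarantees $1/2$, and every such strategy computes $D$.*

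*Proof.* The property "$Z=D$" is $\Sigma^1_2$. So there is a nonempty $\Pi^1_1$ subset of $2^\omega$ all of whose members have the form $D\oplus Z'$. Choose $T$ so that these are the witnesses of (3). A successful strategy computes its sequence $x$ by simulating play against a Bob who stops at once. ∎

*Remark.* Biderman's conjecture was stated for winning with certainty, and it fails in that form too. Let the Missionary be known to lie under the first Egg. Let Bob climb a computable tree, with score $1$ when he leaves it. Alice then wins with certainty exactly when the tree is well-founded, a $\Pi^1_1$-complete condition. This is the standard argument, as in [4, 14].

## 5 Matching Upper Bounds

With arithmetic rules, Alice's winning probability is a countable sum that is arithmetic in the two strategies. Both odds problems therefore have the form $\exists\sigma\,\forall\tau\,(\text{arithmetic})$ and are $\Sigma^1_2$. This completes Theorem 2. Theorem 1 is completed by the following result.

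**Theorem 3.** *For every family of two-player games with perfect recall, arithmetic rules and finite secrets, the mixed odds problem is in $\mathsf{Par}$.*

We describe a strategy by the winning chances it promises at each public history. The promises that Alice can keep need not form a closed set, so it is not clear that countable data can describe them. We show that their closures suffice, because Alice can always stay in the relative interiors.

*Proof.* Fix a game and $p$. It is enough to consider pure strategies of Bob.

**Step 1: Promises and plans.** Given a strategy of Alice, let $r(i)$ be the product of the probabilities of her own actions leading to $i$. If Bob's actions in $j\in J_h$ agree with his strategy, then $j$ is reached with probability
$$m(j)=\sum_{i\in I_h}w(i,j)\,r(i).$$

A *promise* at $h$ is a pair $z=(r,v)\in[0,1]^{I_h}\times[0,\infty)^{J_h}$ with $v\le m$, where $m$ is computed from $r$ by this formula. At a leaf that Alice does not win, we also require $v=0$. The promises at $h$ form a compact convex set of finite dimension.

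For nonnegative numbers $u'$ on Bob's private histories at the children of $h$, define
$$(\mathcal Bu')(j)=\inf_b\sum_{j'\text{ extends }(j,b)}u'(j').$$
A *step* from $(r,v)$ consists of numbers $\rho(i,a)\ge0$ and a promise $(r',v')$ at each child, such that

- $\sum_a\rho(i,a)=r(i)$;
- $r'(i')=\rho(i,a)$ whenever $i'$ extends $(i,a)$;
- $v\le\mathcal Bv'$.

A *plan at $h$* assigns promises to $h$ and all its descendants, joined by steps. A *full plan* is a plan at the root that starts with $r\equiv1$ and $\sum_jv(j)\ge p$. It defines a strategy, which plays $a$ with probability $\rho(i,a)/r(i)$ whenever $r(i)>0$. Plans are closed under countable convex combinations.

Given a plan and a set $S$ of nodes, define $V^S(j)$ as follows. For each strategy of Bob, sum $m(j')$ over those $j'$ at winning leaves in $S$ that he can reach from $j$ with that strategy. Then take the infimum over his strategies. Write $V$ when $S$ is the whole tree.

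The quantity $V^S$ is concave in the plan and increasing in $S$. Conservation of the weights gives $V^S\le m$. Bob's choices after different private histories are independent, so $V^S=\mathcal BV^S$ away from the leaves. The strategy of a full plan guarantees exactly $\sum_jV(j)$, summed at the root. This may be less than $p$, since a plan can postpone its promises forever.

**Step 2: Two fixed points.** Let $C=(C_h)$ be a family of closed sets of promises. Define $P=P(C)$ to be the least family of closed convex sets $P_h$ of pairs $(z,u)$, with $u\in[0,\infty)^{J_h}$, that satisfies two rules.

(i) If $z=(r,v)\in C_h$, then $(z,0)\in P_h$. If $h$ is a leaf, then also $(z,v)\in P_h$.

(ii) Suppose $z\in C_h$ has a step to promises $z_{h'}$, and $(z_{h'},u'_{h'})\in P_{h'}$ for every child $h'$. Then $(z,u)\in P_h$ whenever $0\le u\le\mathcal Bu'$.

Informally, $u$ is an amount that Alice can actually deliver while keeping her promises in $C$.

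Let $K(C)$ be the set of full plans whose promises $z_h=(r_h,v_h)$ satisfy $(z_h,v_h)\in P_h$ for all $h$. Let $K_h$ be the set of their promises at $h$, and put $\Gamma(C)_h=\overline{K_h}$. These sets are convex, and $\Gamma$ is monotone. Let $C^*$ be its greatest fixed point. We claim that
$$\text{Alice can guarantee }p\iff K(C^*)\ne\emptyset.\tag{4}$$

**Step 3: From a strategy to the fixed point.** A strategy that guarantees $p$ gives a full plan with promises $z_h=(r_h,V_h)$. Put $C_h=\{z_h\}$.

Let $U^0$ equal $V$ at the leaves and zero elsewhere. Apply $\mathcal B$ repeatedly away from the leaves, taking suprema at limit ordinals. The sequence $U^\alpha$ increases and stays below $V$. By (i), (ii) and closedness, $(z_h,U^\alpha_h)\in P(C)_h$ at every stage. The sequence stabilizes at some $U$ with $U=\mathcal BU$ away from the leaves.

Given $\varepsilon>0$, choose positive numbers $\varepsilon_j$ whose sum over all of Bob's private histories is at most $\varepsilon$. At each $j$, let Bob choose an action within $\varepsilon_j$ of the infimum defining $(\mathcal BU)(j)$. Summing these inequalities shows that the winning leaves reached from $j$ within any fixed number of moves have total mass at most $U(j)+\varepsilon$. Hence $V\le U$, and so $U=V$.

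Our plan therefore lies in $K(C)$. This gives $C\subseteq\Gamma(C)$, hence $C\subseteq C^*$, and so $K(C^*)\ne\emptyset$.

**Step 4: Interior plans.** For the converse, put $C=C^*$ and assume that $K=K(C)$ is nonempty. Write $\operatorname{ri}$ for relative interior. We use three facts about a nonempty convex set in finite dimension [15, Theorems 6.1–6.3]:

- its relative interior is nonempty;
- it has the same relative interior as its closure;
- a convex combination of a relative interior point, with positive weight, and a point of the closure is relatively interior.

In particular $\emptyset\ne\operatorname{ri}C_h\subseteq K_h$. Call a plan *interior* if each of its promises lies in the corresponding $\operatorname{ri}C_h$.

The set $K$ is closed under countable convex combinations, since each $P_h$ is closed and convex. For every $h$, choose a plan in $K$ whose promise at $h$ lies in $\operatorname{ri}C_h$. Average these plans with positive weights. The result is an interior full plan $z^*\in K$.

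Every $z\in\operatorname{ri}C_h$ starts an interior plan at $h$. Indeed, for small $\delta>0$ we can write $z=(1-\delta)z'+\delta z^*_h$ with $z'\in\operatorname{ri}C_h$. Mix a plan of $K$ that passes through $z'$ with $z^*$ in these proportions.

**Step 5: Delivering half of a promise.** A *horizon* at $h$ is a subtree rooted at $h$ that has no infinite branch and contains all or none of the children of each of its nodes. The union of two horizons at $h$ is a horizon.

Let $Q_h$ be the set of pairs $(z,u)$, with $u\ge0$, for which some interior plan from $z$ and some horizon $S$ satisfy $V^S_h\ge u$. This set is convex, as we can mix the plans and unite the horizons. By Step 4 it contains $\operatorname{ri}C_h\times\{0\}$.

We need the following perturbation property. If $(z,u)\in\overline{Q_h}$, $z^\circ\in\operatorname{ri}C_h$ and $0<\delta<1$, then
$$\big((1-\delta)z+\delta z^\circ,\ (1-\delta)^2u\big)\in Q_h.\tag{5}$$
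To see this, take $(\tilde z,\tilde u)\in Q_h$ so close to $(z,u)$ that $\tilde u\ge(1-\delta)u$ and
$$\hat z=z^\circ+\tfrac{1-\delta}{\delta}(z-\tilde z)\in\operatorname{ri}C_h.$$
This is possible because $u$ has finitely many coordinates and $z,\tilde z\in C_h$. The combination $(1-\delta)(\tilde z,\tilde u)+\delta(\hat z,0)$ lies in $Q_h$. Lowering its second component gives (5).

We now show that $P_h\subseteq\overline{Q_h}$ for all $h$. The sets $\overline{Q_h}$ are closed and convex, so it suffices to check the two rules. Rule (i) holds in $Q_h$ for interior promises, and extends to all of $C_h$ by taking limits.

For rule (ii), suppose $z\in C_h$ has a step with $(z_{h'},u'_{h'})\in\overline{Q_{h'}}$ at every child, and let $0\le u\le\mathcal Bu'$. Mix this step with the step of $z^*$ at $h$, using weights $1-\delta$ and $\delta$. By (5), each resulting child promise starts an interior plan that delivers $(1-\delta)^2u'_{h'}$ within some horizon. Attach all these plans and horizons below $h$. The combined tree is again a horizon, so
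$$\big((1-\delta)z+\delta z^*_h,\ (1-\delta)^2u\big)\in Q_h.$$
Letting $\delta\to0$ gives $(z,u)\in\overline{Q_h}$, as required.

If $z=(r,v)\in\operatorname{ri}C_h$, then $z\in K_h$, so $(z,v)\in P_h\subseteq\overline{Q_h}$. Applying (5) with $z^\circ=z$ and $\delta=1/4$ yields
$$(z,v/2)\in Q_h\quad\text{for every }z=(r,v)\in\operatorname{ri}C_h.\tag{6}$$

**Step 6: Delivering all of it.** Alice plays in phases, starting from the root promise of $z^*$. In each phase she follows a plan given by (6) to the end of its horizon. If play has not finished, her promise there is interior, and she starts a new phase from it. We enlarge each horizon if necessary so that it contains the children of its root. The phases then define a full plan.

Fix a strategy of Bob. Let $a_k$ be the probability that Alice wins in phase $k$. Let $e_k$ be the sum of $v(j)$ over those $j$ that agree with his strategy and lie at unfinished ends of phase $k$. The first $k$ phases form a tree with no infinite branch. Well-founded induction on that tree, using $v\le\mathcal Bv'$ and the conditions at the leaves, gives
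$$p\le a_1+\dots+a_k+e_k.$$
By (6), $a_{k+1}\ge e_k/2$. Since $\sum_ka_k\le1$, it follows that $e_k\to0$. Hence $\sum_ka_k\ge p$, which proves (4).

**Step 7: Definability.** Code a family of sets by the pairs $(h,O)$ such that $O$ is a rational open ball meeting the set at $h$. Decode a collection of such pairs by taking, at each $h$, the points all of whose rational balls are listed. Both operations are monotone. Decoding always gives closed sets, and decoding the code of a family gives its closure. Membership in a decoded set is arithmetic in the collection.

Let $X$ and $Y$ each have a $P$-part, a $C$-part and one extra element called the flag. Decode $C$ from $X$ and $P$ from $Y$. Let $\Phi(X,Y)$ consist of

- as its $P$-part, the code of the convex hulls of the pairs produced from $C$ and $P$ by one application of (i) or (ii);
- as its $C$-part, the code of the promises occurring in full plans with $(z_h,v_h)\in P_h$ for all $h$;
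- the flag, if such a full plan exists.

Each clause asserts that there are countably many reals satisfying an arithmetic condition. So $\Phi$ is $\Sigma^1_1$, and it is monotone.

The $P$-part of $\mu Y.\Phi(X,Y)$ codes $P(C)$, and its $C$-part codes $\Gamma(C)$. Therefore $\nu X.\mu Y.\Phi(X,Y)$ contains the flag exactly when $K(C^*)\ne\emptyset$. The construction is uniform, so one operator handles all games in the family and all $p$ on disjoint copies of $\mathbb N$. The theorem follows from (4) and Lemma 5. ∎

**Corollary 9.** *If Magic has arithmetic rules and finite secrets, its mixed odds problem many-one reduces to its pure odds problem, but the pure problem is not even hyperarithmetic in the mixed one.*

*Proof.* The mixed problem is $\Delta^1_2$, and so is every set hyperarithmetic in it. The pure problem is $\Sigma^1_2$-complete. ∎

## 6 Playability in the Real World

Cooperating players can reach all of our positions with two copies of one deck. Its cards were all legal in Legacy as of 2025. The deck has one copy of each card below unless a number is given.

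| Role | Cards |
|---|---|
| Engine (7) | Ancient Tomb, 2 Lotus Petal, Grim Monolith, Power Artifact, Staff of Domination, Gemstone Array |
| Tools (11) | Stolen Identity, Memnarch, Capsize, Artificial Evolution, Glamerdye, Prismatic Lace, Olivia Voldaren, Riptide Replicator, Putrid Imp, Feldon's Cane, Karn Liberated |
| Machine (15) | Midnight Banshee, Glorious Anthem, Rotlung Reanimator, Hungry Lynx, Dragon Appeasement, Wheel of Sun and Moon, Wild Evocation, Kindred Discovery, Treebeard (Gracious Host), Steely Resolve, Phyrexian Unlife, Exquisite Blood, Summoner's Egg, Blazing Archon, Leyline of Sanctity |
| Inputs (4) | Goblin Game, Sacred Nectar, One with Nothing, Lone Missionary |
| Filler (23) | 23 Plains |

Each player opens with the Leyline, which starts on the battlefield, and the six engine cards other than the Array. As in [8], these give unlimited mana and draw the whole deck. The Wheel and the Staff then allow any instant or sorcery to be cast repeatedly. Alice builds her side in her first turn, and Bob builds his in his first turn.

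Memnarch and Stolen Identity make the token copies. Prismatic Lace makes the supporting creatures black, and Olivia Voldaren makes them Vampires. Riptide Replicator, reused with Capsize, creates each clock with a reading two above standard. The Discoveries enter after the clocks, and Steely Resolve enters after Olivia has been exiled.

Putrid Imp's discard ability, together with the Wheel, moves any card from the hand to the library. Bob moves the Missionary and a Plains there, shuffles with Feldon's Cane, and draws his library again. He exiles the two cards under the token Eggs in the order drawn. Each player then puts the required input spells into their otherwise empty library.

Each player floats enough mana and uses Karn, reset by Capsize with buyback, to exile all of their spare permanents and cards in hand. The last activation exiles Capsize, and Karn exiles himself on that player's second turn. The first Egg has printed toughness $4$, so with the Anthems it also starts two above standard. After the ticks of Alice's second and third turns, all readings are standard and we have the position of Proposition 6.

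## 7 Conclusions and Future Work

Securing even odds in *Magic* is $\mathsf{Par}$-hard with mixed strategies and $\Sigma^1_2$-hard with pure ones. Neither bound can be raised by any collection of cards with arithmetic rules and finite secrets. Under those hypotheses this determines the complexity of the odds problem.

Several questions remain. The hypotheses should be checked against the full card pool. Our lower bounds concern exact thresholds and do not determine the cost of approximating the best guarantee. Theorem 3 treats infinite play as a failure to win, and we do not know its analogue when such a draw earns half a point. Finally, our proof of Theorem 1 needs simultaneous unbounded choices. It would be interesting to know the exact complexity of the mixed problem without cards such as Goblin Game.

## References

1. D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.
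2. ais523. The Waterfall Model. Esolang wiki, 2018.
3. S. Biderman. Magic: the Gathering is as hard as arithmetic. arXiv:2003.05119.
4. M. Bolan and A. Tsevas. A counter machine in infinite chess with finitely many pieces. arXiv:2612.44167.
5. J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society, Series A* 30, 1981.
6. J. C. Bradfield. Fixpoints, games and the difference hierarchy. *RAIRO Theoretical Informatics and Applications* 37, 2003.
7. N. Burch, M. Johanson and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
8. A. Churchill, S. Biderman and A. Herrick. Magic: The Gathering is Turing complete. *FUN 2021*, LIPIcs 157. arXiv:1904.09828.
9. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
10. S. Kiefer, R. Mayr, M. Shirmohammadi and D. Wojtczak. On strong determinacy of countable stochastic games. *LICS*, 2017.
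11. D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4, 1992.
12. I. Korec. Small universal register machines. *Theoretical Computer Science* 168, 1996.
13. R. S. Lubarsky. μ-definable sets of integers. *Journal of Symbolic Logic* 58, 1993.
14. O. Nicolosi, F. Pisciotta and L. Bresolin. Deciding winning strategies in Yu-Gi-Oh! TCG is hard. arXiv:2603.02863.
15. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
16. Wizards of the Coast. *Magic: The Gathering Comprehensive Rules*.
17. H. C. Yin and A. Churchill. A programming language embedded in Magic: The Gathering. *FUN 2024*, LIPIcs 291.
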